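# Perpetual convexity of mutual information along the heat flow: sharp thresholds for mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mutual information along the heat flow in $\mathbb R^n$ when the initial distribution is the convolution of a log-concave distribution and a distribution whose support has diameter $D$. Wibisono and Jog proved convexity for $t\ge D^2$. We prove that if the log-concave part has a standard Gaussian factor, then convexity holds whenever $1+t\ge\min\{D^2,D^6/n^2\}$, and so at all times if $D\le n^{1/3}$. This waiting time has the optimal order once $D$ exceeds a constant multiple of $n^{1/3}$. For mixtures of at most $k\ge2$ Gaussians with identity covariance, the largest diameter that guarantees convexity at all times has order $\max\{n^{1/2}(\log k)^{-1/4},n^{1/3}\}$, and we find its exact asymptotics as $n,k\to\infty$. With no restriction on $k$ it is $(4.451\ldots+o(1))\,n^{1/3}$. Finally, if the log-concave part is only assumed to have independent coordinates of unit variance, the worst-case threshold has order $n^{1/6}$.

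## I. Introduction

Adding Gaussian noise of growing variance to a random vector makes its distribution evolve by the heat equation. Questions about the Gaussian channel thus become questions about a flow, and many information inequalities express the sign of a derivative along it. For entropy, the first two signs do not depend on the initial distribution: entropy increases by De Bruijn's identity [1], and it is concave in time [2].

Mutual information between the initial and current states behaves differently. It decreases at a rate given by the minimum mean square error (mmse) [3], but its second derivative can have either sign. Wibisono and Jog [4] proved that it is *perpetually convex*, meaning convex on $(0,\infty)$, if the initial distribution is log-concave. If one convolves with a distribution of diameter $D$, they obtain convexity for $t\ge D^2$. They observed numerically that a mixture of two Gaussians can give nonconvexity. They asked for a proof, and asked whether dimension helps or hinders convexity. Later work treats the Ornstein–Uhlenbeck flow [5] and Fokker–Planck flows [6].

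The time $D^2$ comes from waiting until the evolved distribution is log-concave, a phenomenon also studied in [7], [8]. This argument gains nothing from the dimension. An equal mixture of two standard Gaussians at distance $D$ becomes log-concave only when $1+t\ge D^2/4$, whatever $n$ is.

In this paper we determine how far this result can be improved. Mutual information turns out to be perpetually convex for mixtures that are very far from log-concave. The table gives the order of the largest diameter $D$ that guarantees this in $\mathbb R^n$. For each row we prove both convexity and a matching counterexample.

| Log-concave part | Bounded part | Threshold for $D$ |
|---|---|---|
| any, convolved with $\mathcal N(0,I)$ | arbitrary | $n^{1/3}$ |
| $\mathcal N(0,I)$ | at most $k$ atoms | $\max\{n^{1/2}(\log k)^{-1/4},\,n^{1/3}\}$ |
| any product with unit variances | arbitrary | $n^{1/6}$ |

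In the second row we find the exact constant as $n,k\to\infty$. In the first row we also find the order of the waiting time when $D$ is a large enough multiple of $n^{1/3}$. For these families, at fixed diameter, dimension helps convexity.

The obstacle to convexity is the mean squared norm of a conditional covariance, which is also the slope of the mmse [9]. Dytso et al. [10] bounded it by $n(n+2)$ at unit noise. The recent preprint [11] studies its sharp dependence on the dimension, also using large mixtures. Perpetual convexity calls for a different kind of estimate: dimension-free in the Gaussian case, and valid for log-concave noise in general.

Our counterexamples are random codes. The jump of their mmse at the decoding threshold is known from Merhav, Guo and Shamai [12]; see [13] for nearly orthogonal signals. We measure its steepness through the fluctuations of the information density, following the classical analysis of coding at finite blocklength [14], [15].

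## II. Background and problem setup

### A. Mutual information along the heat flow

The heat flow from $X_0\in\mathbb R^n$ is $X_t=X_0+\sqrt t\,Z$. Throughout, $Z$ and $Z'$ are standard Gaussian vectors, and the summands that define $X_0$ and $X_t$ are independent. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

The second-order Fisher information of $Y\sim\rho$ is $K(Y)=\mathbb E\|\nabla^2\log\rho(Y)\|_{\rm HS}^2$. We recall from [4, Lemma 3 and §II-D] that
$$2\frac{d^2}{dt^2}I(X_0;X_t)=K(X_0;X_t):=\frac n{t^2}-K(X_t).\tag{1}$$
We say mutual information is *convex at time $t$* if $K(X_0;X_t)\ge0$.

It is convenient to normalize the noise. Let $Y=X+Z$ and $\kappa(X)=n-K(Y)$. By [4, Lemma 8],
$$-\nabla^2\log\rho_Y(y)=I-\operatorname{Cov}(X\,|\,Y=y).\tag{2}$$
Writing $\operatorname{Var}(X|Y)=\mathbb E\operatorname{Tr}\operatorname{Cov}(X|Y)$, we get
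$$\kappa(X)=2\operatorname{Var}(X|Y)-Q(X),\qquad Q(X):=\mathbb E\|\operatorname{Cov}(X|Y)\|_{\rm HS}^2.\tag{3}$$
If $Y$ is log-concave, the matrix in (2) lies between $0$ and $I$, so $\kappa(X)\ge0$.

### B. Bounded and Gaussian factors

A distribution is *$D$-bounded* if its support has diameter at most $D$. By Jung's theorem, the support then lies in a ball of radius $D/\sqrt2$. Our quantities are translation invariant, so we center this ball at the origin. Log-concave distributions may be degenerate, and in particular may be point masses.

A Gaussian factor in $X_0$ adds a positive term to the second derivative.

**Lemma 1.** *We have $t^2K(X_0;X_t)=\kappa(X_0/\sqrt t)$. If $X_0=X+Z'$ and $u=1+t$, then*
$$u^2K(X_0;X_t)=n\,g(u)+\kappa(X/\sqrt u),\qquad g(u):=\frac{u^2}{(u-1)^2}-1.$$

Note that $ug(u)=2+3/t+1/t^2$. Hence $g(u)$ and $ug(u)$ are decreasing on $(1,\infty)$, and
$$ug(u)\ge2\ \text{ for } u>1,\qquad ug(u)\le6\ \text{ for }u\ge2.\tag{4}$$

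## III. Convexity of mutual information

We now state our positive results. All proofs are in the Appendix.

### A. Perpetual convexity when there is a Gaussian factor

We show that a perturbation of radius $r$ of any log-concave vector has $\kappa\ge-Cr^3$, in every dimension. Comparing this with the term $ng(u)$ gives the following.

**Theorem 1.** *Let the law of $X_0$ be the convolution of a $D$-bounded distribution, a log-concave distribution, and $\mathcal N(0,sI)$ with $s>0$. Then mutual information is convex at every $t>0$ such that*
$$s+t\ge\min\Big\{D^2,\ \frac{D^6}{n^2s^2}\Big\}.$$
*In particular, it is perpetually convex if $D\le n^{1/3}\sqrt s$.*

For comparison, [4, Corollary 1] requires $t\ge D^2$. The threshold in [4, Theorem 3], which uses Fisher information and the fourth moment, is at least $\operatorname{Var}(X_0)\ge ns$ for these distributions.

### B. Perpetual convexity when the log-concave factor is a product

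Without a Gaussian factor, the density of the log-concave part may have jumps. The admissible diameter still grows with the dimension, but more slowly.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $X_0=B+U$, where $U$ has independent log-concave coordinates of variance one and $B$ is $D$-bounded. If $D\le c\,n^{1/6}$, then mutual information is perpetually convex.*

### C. The exact threshold for mixtures of Gaussians

For $2\le k\le\infty$, let $D(n,k)$ be the supremum of all $D$ such that mutual information is perpetually convex for every $X_0=B+Z'$ in $\mathbb R^n$, where $B$ is $D$-bounded and takes at most $k$ values. When $k=\infty$ we allow any $D$-bounded $B$. Define
$$F_n(h)=\frac{4h}{1-\big(1+\frac{h^{3/2}}{\sqrt\pi\,n}\big)^{-1/2}},\qquad F(n,k)=\min_{0<h\le\log k}F_n(h).$$

**Theorem 3.** *For all $n\ge1$ and $2\le k\le\infty$,*
$$D(n,k)^2\asymp F(n,k)\asymp\max\Big\{\frac n{\sqrt{\log k}},\ n^{2/3}\Big\}.$$
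*Moreover, $D(n,k)^2/F(n,k)\to1$ as $\min\{n,k\}\to\infty$.*

**Corollary 1.** *Let $u_*=(9+\sqrt{57})/4$. Then*
$$\lim_{n\to\infty}\frac{D(n,\infty)}{n^{1/3}}=\big(8\sqrt\pi\,u_*^{3/2}g(u_*)\big)^{1/3}=4.451\ldots$$
*If $k\to\infty$ and $\log k=o(n^{2/3})$, then $D(n,k)^2=(8\sqrt\pi+o(1))\,n/\sqrt{\log k}$.*

The convexity half of Theorem 3 rests on the next estimate, which involves neither the dimension nor the mixture weights.

**Lemma 2.** *Suppose $\|B\|\le r$ and $B$ takes at most $k$ values, $2\le k\le\infty$. Let $\lambda=\min\{r,\sqrt{2\log k}\}$. Then*
$$Q(B)\le r^2\Big(\frac{\lambda}{\sqrt{8\pi}}+C\lambda^{2/3}\Big).$$

## IV. Nonconvexity of mutual information

We turn to examples showing that the results above are sharp.

### A. Mixture of point masses

A random code at its decoding threshold attains the leading term of Lemma 2, with $r^2\approx\lambda^2\approx2h$. Its codewords are nearly orthogonal, so it also attains Jung's bound asymptotically.

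**Lemma 3.** *(a) There is $a>0$ such that the uniform distribution on $\{-a,a\}\subset\mathbb R$ has $\kappa<0$. The value of $\kappa$ is unchanged when $\mathbb R$ is embedded in $\mathbb R^n$.*

*(b) For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ such that, whenever $1/\delta\le h\le\delta n$, some $B$ in $\mathbb R^n$ with at most $e^h$ values satisfies*
$$\operatorname{diam}(\operatorname{supp}B)^2\le(1+\varepsilon)\,4h,\qquad\kappa(B)\le-(1-\varepsilon)\,\frac{h^{3/2}}{\sqrt\pi}.$$

### B. Mixture of Gaussians

Consider first the example $\frac12\mathcal N(-a,sI)+\frac12\mathcal N(a,sI)$ from [4, §IV-B]. Lemmas 1 and 3(a), with (4), prove that mutual information is nonconvex at some time if $\|a\|^2\ge Cns$. By Theorem 3, it is perpetually convex if $\|a\|^2\le cns$.

Larger mixtures show that the waiting time in Theorem 1 has the right order.

**Theorem 4.** *There are universal $c,C>0$ such that for all $n\ge1$ and $D\ge Cn^{1/3}$, some finite mixture of Gaussians $\mathcal N(a_i,I)$ in $\mathbb R^n$ with $\max_{i,j}\|a_i-a_j\|\le D$ has $K(X_0;X_t)<0$ at some time*
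$$t\ge c\min\{D^2,\ D^6/n^2\}.$$

Thus, for large $D$ and mixtures with identity covariance, the time $D^2$ from [4] has the optimal order exactly when $D$ is at least of order $\sqrt n$.

### C. Mixture of exponentials

A jump in the density makes small shifts easier to detect, so a code of smaller diameter suffices.

**Theorem 5.** *Let $U\in\mathbb R^n$ have independent standard exponential coordinates. For all large $n$, there is a finitely supported, $Cn^{1/6}$-bounded $B$ such that mutual information from $X_0=B+U$ is not perpetually convex.*

So the exponent in Theorem 2 is optimal. It also follows that the Gaussian factor in Theorem 1 cannot be replaced by a lower bound on the covariance of the log-concave part.

## V. Discussion and future work

We have found how large a bounded factor must be to destroy perpetual convexity in three settings. In each of them the log-concave part supplies convexity proportional to $n$, while a code of entropy $h$ removes an amount of order $h^{3/2}$. The exponents $1/3$ and $1/6$ are the diameters needed to transmit about $n^{2/3}$ nats through Gaussian and exponential noise, respectively.

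One question is whether Theorem 2 holds for every log-concave $U$ with identity covariance. Lemma 5 below applies to all such $U$, but our use of it in Theorem 2 needs independent coordinates.

Another question is the exact constant in Theorem 3 when $k$ is fixed, where we have determined only the order. It would also be interesting to find the corresponding thresholds along the Ornstein–Uhlenbeck flow.

## Appendix

### A. Proof of Lemma 1

The first identity follows from (1) and the scaling $K(aY)=a^{-4}K(Y)$. For the second, $X_t$ has the law of $\sqrt u\,(X/\sqrt u+Z)$. Therefore
$$u^2K(X_0;X_t)=\frac{nu^2}{t^2}-K(X/\sqrt u+Z)=ng(u)+\kappa(X/\sqrt u).\qquad\blacksquare$$

### B. Proof of Theorem 1

Let $U$ be log-concave and $\|B\|\le r$, with $B,U,Z$ independent. Set
$$W=U+Z,\qquad Y=B+W,\qquad\psi=-\nabla\log\rho_W,\qquad P=\nabla\psi.$$
We begin with the regularity of $P$. Bounding third moments by the Poincaré inequality, as we do here, is a familiar step in stochastic localization [17].

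**Lemma 4.** *We have $0\preceq P\preceq I$ and $\|P(w)-P(w')\|_{\rm HS}\le2\|w-w'\|$. All derivatives of $P$ are bounded, and $|P''|\le4$ if $n=1$.*

*Proof.* Let $\pi_w$ be the law of $U$ given $W=w$. By (2), $P(w)=I-\operatorname{Cov}(\pi_w)$. The density of $\pi_w$ with respect to the law of $U$ is proportional to $e^{\langle w,x\rangle-\|x\|^2/2}$. Thus the Brascamp–Lieb inequality [16] gives $\operatorname{Var}_{\pi_w}f\le\mathbb E_{\pi_w}\|\nabla f\|^2$. In particular $\operatorname{Cov}(\pi_w)\preceq I$, and each central moment is bounded uniformly in $w$. The derivatives of $-P$ are the higher cumulants of $\pi_w$, so they are bounded.

Let $\bar x$ be a sample from $\pi_w$ minus its mean. For a unit vector $\theta$ and a symmetric matrix $M$,
$$|\partial_\theta\operatorname{Tr}(MP)|=\big|\mathbb E[\langle\theta,\bar x\rangle\langle\bar x,M\bar x\rangle]\big|\le\big(4\,\mathbb E\|M\bar x\|^2\big)^{1/2}\le2\|M\|_{\rm HS}.$$
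This gives the Lipschitz bound. If $n=1$, then $-P''=\operatorname{Var}(\bar x^2)-2(\mathbb E\bar x^2)^2\in[-2,4]$. ∎

**Lemma 5.** *Let $\eta:\mathbb R^n\to\mathbb R^n$ be smooth with bounded first and second derivatives. Let $\xi=\psi(W)-\eta(B+W)$, and let $\nabla\xi$ be its Jacobian in $W$. Then*
$$\kappa(B+U)\ge\operatorname{Var}(U|W)-\mathbb E\|\xi\|^2-2\big(\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|_{\rm HS}^2\big)^{1/2}\big(\mathbb E\|\xi\|^4\big)^{1/2}.$$

*Proof.* Let $\bar P=\mathbb E[P(W)|Y]$ and $S=\operatorname{Cov}(\psi(W)|Y)$. Differentiating $\rho_Y(y)=\mathbb E\rho_W(y-B)$ gives
$$-\nabla\log\rho_Y(Y)=\mathbb E[\psi(W)|Y],\qquad-\nabla^2\log\rho_Y(Y)=\bar P-S.$$
Since $0\preceq\bar P\preceq I$ and $S\succeq0$, we have $\|\bar P-S\|_{\rm HS}^2\le\operatorname{Tr}\bar P+\|S\|_{\rm HS}^2$. Also $n-\mathbb E\operatorname{Tr}\bar P=\operatorname{Var}(U|W)$. Hence
$$\kappa(B+U)\ge\operatorname{Var}(U|W)-\mathbb E\|S\|_{\rm HS}^2.\tag{5}$$

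Let $\zeta=\psi(W)-\mathbb E[\psi(W)|Y]=\xi-\mathbb E[\xi|Y]$. Then $\mathbb E\|\zeta\|^2\le\mathbb E\|\xi\|^2$ and $\mathbb E\|\zeta\|^4\le16\,\mathbb E\|\xi\|^4$. Conditioning on $Y$ shows that $\mathbb E\langle\xi,S\zeta\rangle=\mathbb E\|S\|_{\rm HS}^2$.

Now hold $B$ fixed and differentiate in $W$. We have $\nabla\zeta=P(W)-\bar P+S$. Put $T=\langle\psi(W),\xi\rangle-\operatorname{div}\xi$. Integration by parts gives $\mathbb E\langle\xi,\nabla f\rangle=\mathbb E[Tf]$ whenever $f$ and $\nabla f$ grow polynomially, since $W$ has all moments. Taking $f=\|\zeta\|^2/2$ and using $\|P-\bar P\|_{\rm op}\le1$,
$$\begin{aligned}\mathbb E\|S\|_{\rm HS}^2&=\tfrac12\mathbb E[T\|\zeta\|^2]-\mathbb E\langle\xi,(P-\bar P)\zeta\rangle\\&\le2(\mathbb ET^2)^{1/2}(\mathbb E\|\xi\|^4)^{1/2}+\mathbb E\|\xi\|^2.\end{aligned}$$
Taking $f=T$ and integrating by parts once more gives the standard identity
$$\mathbb ET^2=\mathbb E\langle\xi,P\xi\rangle+\mathbb E\operatorname{Tr}[(\nabla\xi)^2],$$
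whose right side is at most $\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|_{\rm HS}^2$. Substituting into (5) proves the lemma. ∎

For $\eta=\psi$, Lemma 4 gives $\|\xi\|\le r$ and $\|\nabla\xi\|_{\rm HS}\le2r$. Therefore
$$\kappa(B+U)\ge\operatorname{Var}(U|W)-r^2-2\sqrt5\,r^3.\tag{6}$$

*Proof of Theorem 1.* By scaling, assume $s=1$. Write $X_0=X+Z'$ and $u=1+t$. Then $X/\sqrt u=B+U$ with $U$ log-concave and $\|B\|\le r=D/\sqrt{2u}$.

If $r\le1$, then $B+Z$ is log-concave by (2). So is $B+Z+U$, and $\kappa(B+U)\ge0$. This is the argument of [4].

If $r>1$, then $u<D^2$, so the hypothesis gives $D^3\le n\sqrt u$. By (6) and (4),
$$\kappa(B+U)\ge-(1+2\sqrt5)\,r^3\ge-\frac{2D^3}{u^{3/2}}\ge-\frac{2n}u\ge-ng(u).$$
In both cases Lemma 1 gives $K(X_0;X_t)\ge0$. ∎

### C. Proof of Theorem 2

Assume $D>0$ and $\|B\|\le D$. Let $\tau=\sqrt t$ and $W=U/\tau+Z$. By Lemma 1 we must show $\kappa(B/\tau+U/\tau)\ge0$.

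A log-concave density on $\mathbb R$ with variance one is bounded by $1$ [18, Lemma 5.5]. So the densities of $U_i/\tau$ and $W_i$ are bounded by $\tau$, and $U_i/\tau$ has entropy at least $-\log\tau$. Since $I(U_i;W_i)\le\frac12\log(1+1/t)$, its conditional entropy given $W_i$ is at least $-\frac12\log(1+t)$. The Gaussian maximizes entropy for a given variance, so
$$\operatorname{Var}(U/\tau\,|\,W)\ge\frac n{2\pi e(1+t)}.\tag{7}$$

If $t\ge1$, apply (6) with $r=D/\tau$. The negative terms total at most $(D^2+5D^3)/t$, which is smaller than (7) when $D\le cn^{1/6}$ and $c$ is small.

Now let $t\le1$. We will apply Lemma 5 with a truncated $\eta$.

*Step 1: One coordinate.* Let $p$ be the density of $W_i$, and write $\psi=-p'/p$. By Lemma 4, $0\le\psi'\le1$ and $|\psi'''|\le4$. Taylor's formula gives $0\le\psi'(y)+x\psi''(y)+2x^2$ for all $x$, hence
$$(\psi'')^2\le8\psi'.\tag{8}$$
Since $\psi'\le1$, we also have $\tau\ge p(y-\psi(y))\ge p(y)e^{\psi(y)^2/2}$. As $p$ is unimodal, for $q\ge1$ this gives
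$$\mathbb E|\psi(W_i)|^q=\int|\psi|^{q-1}|p'|\,dy\le2\int_0^\tau\Big(2\log\frac\tau x\Big)^{\frac{q-1}2}dx=C_q\tau.\tag{9}$$
Integration by parts gives $\mathbb E\psi'=\mathbb E\psi^2$ and $\mathbb E[\psi^4\psi']=\frac15\mathbb E\psi^6$.

Define $N_i(f)=\mathbb E[f(W_i)^2+f(W_i)^4+f'(W_i)^2]$. Then $N_i(f_1+f_2)\le8N_i(f_1)+8N_i(f_2)$, and $N_i(\psi)\le C\tau$.

*Step 2: Truncation.* Fix a smooth function $\vartheta$ with $\vartheta(x)=x$ on $[-1,1]$, $0\le\vartheta'\le1$, and $\vartheta'=0$ outside $[-2,2]$. For $L\ge1$, let $\eta_i=L\vartheta(\psi/L)$. The difference $\psi-\eta_i$ vanishes where $|\psi|\le L$, so by (9),
$$N_i(\psi-\eta_i)\le L^{-4}\,\mathbb E[\psi^6+\psi^8+\psi^4\psi']\le C\tau L^{-4}.$$
Next, $|\eta_i|\le2L$, and (8) gives $(\eta_i')^2+(\eta_i'')^2\le C\psi'\mathbf 1_{\{|\psi|\le2L\}}$. The right side has Lebesgue integral at most $CL$. Using $p\le\tau$ and $\int(f(y+b)-f(y))^2dy\le b^2\int(f')^2$, we obtain
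$$N_i\big(\eta_i-\eta_i(\cdot+b)\big)\le C\tau L^3b^2\qquad\text{for all }b\in\mathbb R.$$

*Step 3: Summing over coordinates.* Take $\eta(y)=(\eta_i(y_i))_{i\le n}$. Given $B$, each $\xi_i$ is a function of $W_i$ alone, with shift $b=B_i/\tau$. If $\tau\sqrt n\ge D$, choose $L^4=\tau\sqrt n/D$. Then
$$\sum_iN_i(\xi_i)\le C\Big(\frac{n\tau}{L^4}+\frac{L^3D^2}\tau\Big)\le CD\sqrt n.$$
If $\tau\sqrt n<D$, take $\eta=0$ instead, and the sum is at most $Cn\tau\le CD\sqrt n$.

Let $\Lambda=CD\sqrt n$ be this common bound. Then $\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|_{\rm HS}^2\le\Lambda$, and conditional independence gives $\mathbb E\|\xi\|^4\le\Lambda^2+\Lambda$. By Lemma 5 and (7),
$$\kappa(B/\tau+U/\tau)\ge\frac n{4\pi e}-3\Lambda-2\Lambda^{3/2}.$$
If $D\le cn^{1/6}$, then $\Lambda\le Ccn^{2/3}$, and the right side is positive for small $c$. ∎

### D. Proof of Lemma 2

Let $c_0=1/\sqrt{8\pi}$ and $Y=B+Z$. Write $m=\mathbb E[B|Y]$, $A=\operatorname{Cov}(B|Y)$ and $\zeta=B-m$. As functions of $Y$ we have $\nabla m=A$, $\|m\|\le r$ and $0\preceq A\preceq r^2I$.

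*Step 1: Two identities.* Gaussian integration by parts, for fixed $B$, gives $\mathbb E[\langle B,Z\rangle f]=\mathbb E\langle B,\nabla_Zf\rangle$. Taking $f=\|\zeta\|^2$ and then $f=\langle B,m\rangle$, and conditioning on $Y$, we find
$$Q(B)=\mathbb E\langle B,A\zeta\rangle=-\tfrac12\mathbb E\big[\langle B,Z\rangle\|\zeta\|^2\big],\tag{10}$$
$$Q(B)+\mathbb E\langle m,Am\rangle=\mathbb E\langle B,AB\rangle=\mathbb E\big[\langle B,Z\rangle\langle B,m\rangle\big]\le r^3.\tag{11}$$
In particular, $\mathbb E\langle m,\zeta\rangle^2=\mathbb E\langle m,Am\rangle\le r^3$. If $r\le1$, then $\lambda=r$ and (11) proves the lemma. So assume $r\ge1$.

The negative part of $\langle B,Z\rangle$ has mean at most $r/\sqrt{2\pi}$. Thus (10) and Cauchy–Schwarz give
$$Q(B)\le c_0r\lambda^2+\frac r2\,\big\|(\|\zeta\|^2-\lambda^2)_+\big\|_{L^2}.\tag{12}$$

*Step 2: The case $\lambda=r$.* We have
$$\|\zeta\|^2=\|B\|^2-\|m\|^2-2\langle m,\zeta\rangle.\tag{13}$$
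Hence $(\|\zeta\|^2-r^2)_+\le2|\langle m,\zeta\rangle|$, and (12) gives $Q(B)\le c_0r^3+r^{5/2}$, as required.

*Step 3: The case $\lambda^2=2\log k<r^2$.* Let $f(y)=\mathbb Ee^{\langle B,y\rangle-\|B\|^2/2}$ be the density of $Y$ with respect to the standard Gaussian measure $\gamma$, so that $m=\nabla\log f$. The information density of $(B,Y)$ is $\iota=\frac12\|B\|^2+\langle B,Z\rangle-\log f(Y)$. With $w=2\log f-\|m\|^2$, identity (13) becomes
$$\|\zeta\|^2=2\iota+w(Y)-2\langle B,Z\rangle-2\langle m,\zeta\rangle.\tag{14}$$
If $p_B$ is the mass of the atom $B$, then $\iota\le\log(1/p_B)$. So $\Pr(\iota>\log k+x)\le e^{-x}$, and $\|(\iota-\log k)_+\|_{L^2}\le\sqrt2$.

To control $w$, we use the logarithmic Sobolev inequality $\operatorname{Ent}_\gamma(\phi^2)\le2\int\|\nabla\phi\|^2d\gamma$ of Gross [19]. Take $\phi=\chi\sqrt f$, where $\chi=w_+$ is Lipschitz. By Jensen's inequality, $\operatorname{Ent}_\gamma(\phi^2)\ge\mathbb E[\chi^2\log f]$, with expectation over $Y$. The right side of the inequality equals $2\mathbb E\|\nabla\chi+\chi m/2\|^2$. Rearranging,
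$$\mathbb E\chi^3=\mathbb E[\chi^2w]\le4\,\mathbb E[\chi\langle m,\nabla\chi\rangle]+4\,\mathbb E\|\nabla\chi\|^2.$$
Almost everywhere, $\nabla\chi=2(m-Am)\mathbf 1_{\{w>0\}}$. Since $0\preceq A\preceq r^2I$,
$$\langle m,\nabla\chi\rangle\le2r^2,\qquad\|\nabla\chi\|^2\le4r^2+4r^2\langle m,Am\rangle.$$
By (11), $x=\|\chi\|_{L^3}$ satisfies $x^3\le8r^2x+32r^5$. This forces $x\le4r^{5/3}$.

Returning to (14), we get
$$\big\|(\|\zeta\|^2-\lambda^2)_+\big\|_{L^2}\le2\sqrt2+4r^{5/3}+2r+2r^{3/2}\le12r^{5/3}.$$
So (12) gives
$$Q(B)\le c_0r^2\lambda+6r^{8/3}.\tag{15}$$

We also need a bound for $r$ much larger than $\lambda$. Let $\hat B$ be an atom nearest to $Y$. Then $\|\hat B-B\|^2\le2\langle Z,\hat B-B\rangle$. Given $B$, the distance $\|\hat B-B\|$ is therefore at most twice the largest absolute value of at most $k$ standard Gaussians. Hence $\mathbb E\|\hat B-B\|^4\le C\lambda^4$. Since $\zeta=(B-\hat B)-\mathbb E[B-\hat B|Y]$, also $\mathbb E\|\zeta\|^4\le C\lambda^4$. By (10), $Q(B)\le C_1r\lambda^2$ for a universal $C_1$.

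This proves the lemma if $r\ge C_1\lambda/c_0$. Otherwise $r^{8/3}\le Cr^2\lambda^{2/3}$, and (15) proves it. ∎

### E. Proof of Lemma 3

For (a) we follow the idea sketched in [4, §IV-C]. Let $X_0$ be uniform on $\{-1,1\}$. By Fano's inequality, $\log2-I(X_0;X_t)$ is at most the binary entropy of $\Pr(Z>t^{-1/2})$. So $I(X_0;X_t)=\log2+o(t)$ as $t\to0$. A convex function with this expansion is nondecreasing, whereas $I(X_0;X_t)\to0$ as $t\to\infty$. Hence $\kappa(X_0/\sqrt t)<0$ for some $t$. The claim about embedding follows from (3).

For (b) we use a version of the classical random coding bounds [14], [15].

**Lemma 6.** *Consider a channel with positive densities $p(y|x)$, a finitely supported input distribution with output density $q$, and $\iota=\log(p(Y|X)/q(Y))$. Draw $N$ codewords independently from the input distribution. Let $I_{\rm code}$ be the mutual information when a uniformly chosen codeword is sent. Then*
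$$-\log2\le\mathbb EI_{\rm code}-\mathbb E\min\{\iota,\log N\}\le1.$$

*Proof.* Let $\bar p$ be the output density of the code and $X$ the transmitted word. Then $\mathbb EI_{\rm code}=\mathbb E\log(p(Y|X)/\bar p(Y))$. Averaging $\bar p(Y)/p(Y|X)$ over the other codewords gives at most $1/N+e^{-\iota}$. The lower bound follows by Jensen's inequality.

For the upper bound, the logarithm is at most $\log N$, and it equals $\iota+\log(q/\bar p)(Y)$. So it is at most $\min\{\iota,\log N\}+(q/\bar p)(Y)$. Given the code, $Y$ has density $\bar p$, so the last term has mean $1$. ∎

*Proof of Lemma 3(b).* It suffices to work along sequences with $h\to\infty$ and $h/n\to0$. Draw $N=\lfloor e^h\rfloor$ codewords uniformly from $\{-1,1\}^n$. Let $X$ be uniform on the code, and let $f(v)=I(X;\sqrt vX+Z)$.

For the uniform input on $\{-1,1\}^n$, the information density is
$$\iota=\sum_{j=1}^n(V_j-\log\cosh V_j),\qquad V_j\sim\mathcal N(v,v)\text{ independent}.$$
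Its mean is $n\mu(v)$, where $\mu$ is the mutual information of one binary symbol. We have $\mu(0)=0$, and $\mu'(v)\to\frac12$ as $v\to0$ by the I-MMSE relation [3].

Define $v_0$ by $n\mu(v_0)=\log N$, and let $\sigma^2=nv_0=(2+o(1))h$. For fixed $x\in\mathbb R$, put $v_x=v_0+2\sigma x/n$. Then
$$n\mu(v_x)=\log N+\sigma x+o(\sigma),\qquad nv_x=(1+o(1))\sigma^2.$$
At $v=v_x$, the sum $\sum V_j$ is Gaussian with variance $nv_x$. The variance of $\sum\log\cosh V_j$ is at most $n\mathbb EV_1^4/4=O(nv_x^2)=o(\sigma^2)$. So Lemma 6 gives
$$\mathbb Ef(v_x)=\log N+\sigma G(x)+o(\sigma),\qquad G(x)=\mathbb E\min\{x+Z_1,0\}.$$
Here $G''(0)=-1/\sqrt{2\pi}$. Fix $x>0$ small enough, depending on $\varepsilon$, and let $\Delta=f(v_x)-2f(v_0)+f(v_{-x})$. Eventually,
$$\mathbb E\Delta\le-(1-\varepsilon/4)\,\frac{\sigma x^2}{\sqrt{2\pi}}.$$

By Hoeffding's inequality and a union bound, all inner products between codewords are at least $-\sqrt{6hn}$, except with probability at most $e^{-h}$. Since $|\Delta|\le2h$, the exceptional event contributes $o(1)$ to $\mathbb E\Delta$. Thus some code has squared diameter at most $(2+o(1))n$ and $\Delta\le-(1-\varepsilon/2)\sigma x^2/\sqrt{2\pi}$.

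For this code, $\Delta=(2\sigma x/n)^2f''(v)$ for some $v\in[v_{-x},v_x]$. Let $B=\sqrt vX$. Substituting $t=1/v$ in (1), and using (3) and the I-MMSE relation, gives $Q(B)=-2v^2f''(v)$. Therefore
$$Q(B)\ge\Big(1-\frac\varepsilon2-o(1)\Big)\frac{\sigma^3}{2\sqrt{2\pi}}=\Big(1-\frac\varepsilon2-o(1)\Big)\frac{h^{3/2}}{\sqrt\pi}.$$
Finally, $\operatorname{Var}(B|B+Z)\le nv=O(h)$, and the support of $B$ has squared diameter at most $(4+o(1))h$. The claim follows from (3). ∎

### F. Proof of Theorem 3 and Corollary 1

Write $F=F(n,k)$ and $c_0=1/\sqrt{8\pi}$. Define $u_h>1$ by
$$ng(u_h)=\frac{h^{3/2}}{\sqrt\pi}=c_0(2h)^{3/2}.$$
Then $F_n(h)=4hu_h$. By (4), $u_h\asymp1+nh^{-3/2}$, so
$$F_n(h)\asymp h+n/\sqrt h.\tag{16}$$
This gives the stated order of $F$. In particular $F\le Cn$, and $F=o(n)$ as $\min\{n,k\}\to\infty$.

*Lower bound on $D(n,k)$.* Let $0<\theta\le1$, and let $B$ be $\sqrt{\theta F}$-bounded with at most $k$ values. Fix $u>1$. We apply Lemma 2 to $B/\sqrt u$ with $r^2=\theta F/(2u)$.

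Put $h=\min\{F/(4u),\log k\}$, so that $\lambda\le\sqrt{2h}$. Let $v=F/(4h)$. Then $v\ge u$, and $v\le u_h$ because $F\le F_n(h)$. By the monotonicity of $ug(u)$ and of $g$,
$$nug(u)\ge nvg(v)\ge nvg(u_h)=\tfrac12c_0F\sqrt{2h}.$$
Hence $c_0r^2\lambda\le\theta ng(u)$. Also $r^2\le\theta Fg(u)/4$ by (4). For each $\varepsilon>0$ we have $C\lambda^{2/3}\le\varepsilon c_0\lambda+C_\varepsilon$, so
$$-\kappa(B/\sqrt u)\le Q(B/\sqrt u)\le\theta\Big(1+\varepsilon+C_\varepsilon\frac Fn\Big)ng(u).$$
By Lemma 1, it follows that $D(n,k)^2\ge F/(1+\varepsilon+C_\varepsilon F/n)$. This gives both the uniform and the asymptotic lower bound.

*Upper bound on $D(n,k)$.* Let $\min\{n,k\}\to\infty$, and let $h\le\log k$ attain the minimum $F$. By (16) and $F=o(n)$, we have $h\to\infty$ and $h/n\to0$. Fix $\varepsilon\in(0,\frac12)$, take $B$ from Lemma 3(b), and let $u=u_h/(1-2\varepsilon)$. Since $ug(u)$ is decreasing,
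$$ng(u)+\kappa(B)\le(1-2\varepsilon)ng(u_h)-(1-\varepsilon)ng(u_h)<0.$$
By Lemma 1, mutual information from $X_0=\sqrt uB+Z'$ is not convex at $t=u-1$. Hence $D(n,k)^2\le\frac{1+\varepsilon}{1-2\varepsilon}F$ once $\min\{n,k\}$ is large enough.

It remains to treat bounded $\min\{n,k\}$, where $F\asymp n$. Take $B$ from Lemma 3(a) and $u=\max\{2,7n/|\kappa(B)|\}$. By (4), $ng(u)+\kappa(B)<0$. So $D(n,k)^2\le Cn$, which completes the proof of Theorem 3.

*Proof of Corollary 1.* Changing variables from $h$ to $u=u_h$ gives
$$F(n,\infty)^{3/2}=8\sqrt\pi\,n\min_{u>1}u^{3/2}g(u).$$
The derivative of $u^{3/2}g(u)$ has the sign of $2u^2-9u+3$, so the minimum is at $u_*$. If $\log k=o(n^{2/3})$, then $F_n(h)=(8\sqrt\pi+o(1))n/\sqrt h$ uniformly in $0<h\le\log k$. ∎

### G. Proof of Theorem 4

There are universal $c_1,C_1>0$ such that for each $h\in[1,n^{2/3}]$, some finitely supported $B$ in $\mathbb R^n$ has squared diameter at most $C_1h$ and $\kappa(B)\le-c_1h^{3/2}$. Indeed, let $\delta$ correspond to $\varepsilon=\frac12$ in Lemma 3(b). That part applies if $h\ge\delta^{-2}$, since $h/n\le h^{-1/2}\le\delta$. Part (a) covers $h\le\delta^{-2}$.

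Choose
$$h=\max\Big\{1,\Big(\frac{7C_1n}{c_1D^2}\Big)^2\Big\},\qquad u=\frac{D^2}{C_1h}.$$
If $D\ge Cn^{1/3}$ with $C$ large, then $h\le n^{2/3}$ and $u\ge2$. The vector $\sqrt uB$ is $D$-bounded, and by (4),
$$ng(u)\le\frac{6C_1nh}{D^2}<c_1h^{3/2}\le-\kappa(B).$$
So mutual information from $X_0=\sqrt uB+Z'$ is not convex at $t=u-1\ge u/2\ge c\min\{D^2,D^6/n^2\}$. ∎

### H. Proof of Theorem 5

Let $1/n\le a\le1$, to be chosen later.

*Step 1: One coordinate.* Consider the channel $Y=ax+U_1+\sqrt tZ_1$ with $x$ uniform on $\{-1,1\}$. Let $\mu(t)$ be its mutual information and $\iota_1$ its information density. Put $w=(Y-t)/\sqrt t$ and $b=a/\sqrt t$, and let $\Phi$ be the standard normal distribution function. The density of $w$ given $x$ is
$$p_x(w)=\sqrt t\,e^{-t/2-\sqrt t\,w+ax}\,\Phi(w-bx).$$
Applying De Bruijn's identity to the entropies of $Y$ and of $Y$ given $x$,
$$-\mu'(t)=\frac1{2t}\,\mathbb E\operatorname{Var}\Big(\frac{\Phi'}\Phi(w-bx)\,\Big|\,w\Big).$$
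Suppose $t\in[a^2,2a^2]$, so $b\in[2^{-1/2},1]$. For $w\in[0,1]$ we have $p_{\pm1}(w)\asymp a$. On this interval the two values of $(\Phi'/\Phi)(w\mp b)$ differ by at least a universal constant, because $\Phi'/\Phi$ is strictly decreasing. Therefore
$$-\mu'(t)\ge c_1/a\qquad\text{for }t\in[a^2,2a^2].\tag{17}$$

At $t=a^2$ we have
$$|\iota_1|\le\Big|\log\frac{p_1(w)}{p_{-1}(w)}\Big|\le2a+|\log\Phi(w-1)|,\qquad p_x(w)\le a\,e^{1+|w|}\,\Phi(w+1).$$
The function $e^{|w|}\Phi(w+1)\log^2\Phi(w-1)$ is integrable on $\mathbb R$. Hence
$$\mathbb E\iota_1^2\le C_1a\qquad\text{at }t=a^2.\tag{18}$$

*Step 2: The code.* Draw $N=\lceil e^{n\mu(a^2)}\rceil$ codewords uniformly from $\{-a,a\}^n$. Let $B$ be uniform on the code, and let $f(t)=I(B;B+U+\sqrt tZ)$. For $0<\tau\le a^2/2$, Lemma 6 with (17) and (18) gives
$$\begin{aligned}f(a^2-\tau)&\le\log N\le n\mu(a^2)+\log2,\\ \mathbb Ef(a^2)&\ge n\mu(a^2)-\sqrt{C_1na}-\log2,\\ \mathbb Ef(a^2+\tau)&\le n\mu(a^2)-c_1n\tau/a+1.\end{aligned}$$
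So the expected second difference of $f$ is at most $-c_1n\tau/a+C_2\sqrt{na}$.

Take $\tau=C_3a^2/\sqrt{na}$ with $C_3=(C_2+1)/c_1$. Provided $\tau\le a^2/2$, some code has second difference at most $-\sqrt{na}$. For this code and some $t\ge a^2/2$,
$$f''(t)\le-\frac{\sqrt{na}}{\tau^2}=-\frac{(na)^{3/2}}{C_3^2a^4}.$$

*Step 3: Conclusion.* For $X_0=B+U$, the chain rule gives $I(X_0;X_t)=f(t)+I(U;U+\sqrt tZ)$. By (1), the last term has second derivative at most $n/(2t^2)\le2n/a^4$.

Choose $a$ so that $(na)^{3/2}=3C_3^2n$. Then $a\asymp n^{-1/3}$, so the conditions $1/n\le a\le1$ and $\tau\le a^2/2$ hold for large $n$. The second derivative of $I(X_0;X_t)$ is at most $-n/a^4<0$ at the time found in Step 2, and the support of $B$ has diameter at most $2a\sqrt n\le Cn^{1/6}$. ∎
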